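# Existence of the Asymptotic Value of Bounded Continuous Convex Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every bounded continuous convex game on a standard Borel space has an asymptotic value. The value lies in the core, is given by the Aumann–Shapley diagonal formula for a canonical extension of the game, and is the norm limit of averages of Gateaux derivatives of the Choquet integral. Neither differentiability nor a representation by measures is assumed. For positive convex games, continuous or not, we determine all cluster points of the Shapley values of the finite quotient games. There is a single one if and only if the core is weakly compact.

MSC (2020): Primary 91A12; Secondary 28A12, 49J50

## 1 Introduction

In a finite convex game, the marginal vectors are the extreme points of the core and the value is their center of gravity (Shapley, 1971). The first of these facts has infinite counterparts. In particular, Marinacci and Montrucchio (2002) showed that the core of a bounded continuous convex game on a standard Borel space is the weak\*-closed convex hull of the Gateaux derivatives of its Choquet integral at injective functions.

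The second fact raises a different difficulty. A continuum of players cannot be ordered uniformly at random (Aumann and Shapley, 1974, Chapter II), so these derivatives have no evident average. The standard substitute is the asymptotic value of Kannai (1966): divide the players into finitely many blocks, compute the Shapley value of the game among the blocks, and refine the division. The limit can fail to exist even for the minimum of three measures. To our knowledge, its existence for general convex games has not been established.

We prove that it exists for every bounded continuous convex game $\nu$ on a standard Borel space. Given a finite partition $\Pi$ of the players, let $F_\Pi$ be the multilinear extension of the game among the blocks. Convexity makes $F_\Pi$ decrease under refinement, so that

$$F=\inf_\Pi F_\Pi \tag{1}$$

extends $\nu$ to ideal coalitions. This extension turns out to be Frechet differentiable at all but countably many constants $t\in(0,1)$. Our main result, Theorem 4, shows that the asymptotic value is

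$$\varphi(S)=\int_0^1 DF(t)(S)\,dt. \tag{2}$$

The theorem gives more than the convergence of Shapley values. Each ordering of the blocks of $\Pi$ determines a face of the core, and the average of these faces shrinks to the point $\varphi$ in the variation norm. Hence $\varphi$ is a limiting center of gravity of the Gateaux derivatives. When individual players are null, the derivative at a single random order already approximates the value of any given coalition (Theorem 6).

Our second contribution is a converse for positive convex games. To each such game we associate an explicit convex game $\nu_\infty$, and we show that the cluster points of the finite Shapley values form exactly the set $\varphi+core(\nu_\infty)$ (Theorem 8). It follows that these values converge under refinement if and only if the core of $\nu$ is weakly compact. On a standard Borel space, a positive convex game has a countably additive asymptotic value if and only if it is continuous (Theorem 9).

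The earlier existence theorems, from Kannai (1966) to Neyman (1981, 1988) and Neyman and Smorodinsky (2004), deal with particular functions of finitely many measures and with their limits. A continuous convex game can be far from every function of finitely many measures. We compare our results with this literature, and with the related approach of Montrucchio and Semeraro (2008), in the Concluding Remarks.

Section 2 collects the preliminaries, Section 3 presents the existence results, and Section 4 treats positive games. All proofs are in Section 6. Two inequalities carry the argument. Inequality (9) bounds the Taylor remainder of $F_\Pi$, in all directions at once, by the increment of the derivative of one convex function of a real variable. Inequality (12) uses the core constraints to turn the monotone convergence of $F_\Pi$ into convergence of allocations.

## 2 Preliminaries

Let $\Sigma$ be a $\sigma$-algebra on a nonempty set $\Omega$ of players. All coalitions, and all functions on $\Omega$, are measurable.

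### 2.1 Convex Games and Their Cores

A *game* is a function $\nu:\Sigma\to\mathbb R$ with $\nu(\varnothing)=0$. It is

- *positive* if $\nu\ge0$;
- *convex* if $\nu(A\cup B)+\nu(A\cap B)\ge\nu(A)+\nu(B)$ for all $A,B$;
- *continuous* if $\nu(A_n)\to0$ and $\nu(A_n^c)\to\nu(\Omega)$ whenever $A_n\downarrow\varnothing$.

A positive convex game is monotone, hence bounded. We write $ba(\Sigma)$ for the bounded charges with the variation norm, and $ca(\Sigma)$ for the countably additive ones. The space $bv(\Sigma)$ consists of the games for which $\|\nu\|=\sup\sum_i|\nu(A_i)-\nu(A_{i-1})|$ is finite, the supremum being over finite chains. The core of $\nu$ is

$$core(\nu)=\{m\in ba(\Sigma): m\ge\nu,\ m(\Omega)=\nu(\Omega)\}.$$

We use the following facts from Marinacci and Montrucchio (2002, Section 2.2).

**Lemma 1** *A bounded convex game $\nu$ belongs to $bv(\Sigma)$, and its core is nonempty, bounded and weak\*-compact. For every chain in $\Sigma$, some element of the core agrees with $\nu$ on that chain. The game is continuous if and only if $core(\nu)\subseteq ca(\Sigma)$.*

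For such a game, put

$$\kappa(A)=\sup_{m\in core(\nu)}|m|(A),\qquad M=\kappa(\Omega).$$

Since $\nu$ is the lower envelope of its core,

$$|\nu(A)-\nu(A')|\le\kappa(A\triangle A'). \tag{3}$$

If $\nu$ is positive, then $\kappa(A)=\nu(\Omega)-\nu(A^c)$, and so $\kappa$ is monotone and submodular. The next lemma is a form of the classical criterion for weak compactness.

**Lemma 2** *For a bounded convex game $\nu$, the following are equivalent:*

*(i) $core(\nu)$ is weakly compact;*

*(ii) $\kappa(A_n)\to0$ for every disjoint sequence $(A_n)$;*

*(iii) there is a probability charge $\lambda$ such that, for every $\delta>0$, some $L<\infty$ satisfies*

$$\kappa(A)\le\delta+L\lambda(A)\quad\text{for all }A. \tag{4}$$

*If $\nu$ is continuous, these conditions hold and $\lambda$ can be taken countably additive.*

### 2.2 Quotients and Asymptotic Values

Partitions of $\Omega$ are finite, and $\Pi'\succeq\Pi$ means that $\Pi'$ refines $\Pi$. Limits over $\Pi$ are taken along this directed set. We write $\mathcal A(\Pi)$ for the algebra generated by $\Pi$. The restriction of $\nu$ to $\mathcal A(\Pi)$ is a finite game whose players are the blocks. Its Shapley value, regarded as a charge on $\mathcal A(\Pi)$, is denoted by $\psi_\Pi$.

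A *generating sequence* is a sequence $\Pi_1\preceq\Pi_2\preceq\cdots$ whose blocks generate $\Sigma$. Following Neyman (2002), a set function $\psi$ is

- the *weak asymptotic value* of $\nu$ if $\lim_\Pi\psi_\Pi(S)=\psi(S)$ for every $S$;
- the *asymptotic value* of $\nu$, when $(\Omega,\Sigma)$ is standard Borel, if $\psi_{\Pi_n}(S)\to\psi(S)$ for every $S$ and every generating sequence with $S\in\mathcal A(\Pi_1)$.

Let $\nu$ be bounded and convex. An ordering $\sigma=(B_1,\dots,B_n)$ of the blocks of $\Pi$ determines the face

$$K_\sigma=\{m\in core(\nu): m(B_1\cup\dots\cup B_j)=\nu(B_1\cup\dots\cup B_j)\text{ for all }j\},$$

which is nonempty by Lemma 1. The average of these faces is

$$C_\Pi=\Big\{\frac1{n!}\sum_\sigma m_\sigma:\ m_\sigma\in K_\sigma\text{ for each }\sigma\Big\}\subseteq core(\nu). \tag{5}$$

Every element of $C_\Pi$ extends $\psi_\Pi$ to $\Sigma$. For the trivial partition, $C_\Pi$ is the whole core.

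We generate random orderings by arrival times. Let $(U_B)_{B\in\Pi}$ be independent and uniform on $(0,1)$, and let $U=U_\Pi=\sum_BU_B1_B$. For a function $x$ on $\Omega$, the symbol $\{U<x\}$ denotes the random coalition $\{\omega:U(\omega)<x(\omega)\}$. Given a choice of $m_\sigma\in K_\sigma$ for each $\sigma$, we write $m_U$ for the element corresponding to the order of arrival. The elements of $C_\Pi$ are thus the expectations $\mathbb E\,m_U$.

### 2.3 Gateaux Derivatives

Suppose that $(\Omega,\Sigma)$ is standard Borel and that $\nu$ is bounded, continuous and convex. By Lemma 3 and Theorem 5 of Marinacci and Montrucchio (2002), the Choquet integral of $\nu$ has a Gateaux derivative $D\nu(X)$ at every bounded injective function $X$. This derivative is the unique element of the core that agrees with $\nu$ on all the sets $\{X\ge q\}$.

Fix an injective $Z:\Omega\to[0,1]$. For $\sigma=(B_1,\dots,B_n)$, put

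$$X_\sigma=Z-2\sum_{j=1}^nj\,1_{B_j}.$$

This function is injective, and each $B_1\cup\dots\cup B_j$ is one of its upper sets. Therefore $D\nu(X_\sigma)\in K_\sigma$.

## 3 General Results

Let $\mathcal I$ be the set of simple functions $x:\Omega\to[0,1]$, with the supremum norm. Its elements are the *ideal coalitions*, and we identify numbers with constant functions. For $x\in\mathcal I$, define

$$F_\Pi(x)=\mathbb E\,\nu(\{U_\Pi<x\}),$$

and define $F$ by (1). When $x$ is constant on the blocks, $F_\Pi(x)$ is the multilinear extension of Owen (1972). We shall need $F_\Pi$ at the other ideal coalitions as well. Write $g_\Pi(t)=F_\Pi(t)$ and $g(t)=F(t)$ for $t\in[0,1]$.

In the terminology of Marinacci and Montrucchio (2002), $F$ is *monotone of order 2* if $F(x+h)-F(x)\le F(y+h)-F(y)$ whenever $x\le y$, $h\ge0$ and all four arguments lie in $\mathcal I$. They use functions with this property to construct convex measure games. Our first result shows that every bounded convex game comes from such a function, and that the differentiability needed in (2) is automatic.

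**Theorem 3** *Let $\nu$ be a bounded convex game.*

*(i) If $\Pi'\succeq\Pi$, then $F_{\Pi'}\le F_\Pi$. The limit $F$ is monotone of order 2, and $F(1_A)=\nu(A)$ for all $A$.*

*(ii) The function $g$ is convex. If $g$ is differentiable at $t\in(0,1)$, then $F$ is Frechet differentiable at $t$, with derivative $DF(t)\in ba(\Sigma)$.*

*(iii) The integral (2) converges absolutely and defines a charge $\varphi\in ba(\Sigma)$, with $\varphi(\Omega)=g(1-)-g(0+)$.*

From now on $\varphi$ denotes this charge. Its distance from $C_\Pi$ is controlled by

$$\Delta_\Pi=\int_0^1\big(g_\Pi(t)-g(t)\big)\,dt
\qquad\text{and}\qquad
\beta(\varepsilon)=\sup_\Pi\mathbb E\,\kappa(\{U_\Pi<\varepsilon\}).$$

The first quantity measures how much the average worth of a random coalition can still fall under refinement. The second measures the influence of a small random coalition. Here is our main result.

**Theorem 4** *Let $\nu$ be a bounded convex game with weakly compact core. Then $\varphi\in core(\nu)$ and, for every $\Pi$ and every $\varepsilon\in(0,1/2]$,*

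$$\sup_{m\in C_\Pi}\|m-\varphi\|\le\frac{2\Delta_\Pi}{\varepsilon}+6\beta(\varepsilon). \tag{6}$$

*Moreover, $\lim_\Pi\Delta_\Pi=0$ and $\beta(0+)=0$. Hence the left side of (6) tends to zero, and $\varphi$ is the weak asymptotic value of $\nu$.*

*If $\nu$ is continuous, the left side of (6) also tends to zero along every generating sequence. In particular, every bounded continuous convex game on a standard Borel space has an asymptotic value, which is countably additive and is given by (2).*

Atoms are allowed. By a change of sign, the theorem also covers bounded continuous submodular set functions. Among these are all monotone submodular functions that vanish at $\varnothing$ and are dominated by a finite measure, such as the rank functions studied by Lovász (2023) and by Bérczi, Imolay and Schweitzer (2026). Linear combinations and limits are covered too.

**Corollary 5** *On a standard Borel space, every game in the closed subspace of $bv(\Sigma)$ spanned by the bounded continuous convex games has an asymptotic value. Along each generating sequence, the convergence is uniform over $S\in\mathcal A(\Pi_n)$.*

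Powers of finite positive measures are convex games. This subspace therefore contains the space $pNA$ of Aumann and Shapley (1974) and its analogue with atoms.

**Example.** Let $\nu=f\circ P$ be convex, where $P=(P_1,\dots,P_d)$ consists of non-atomic probability measures and $f$ is continuous on the range of $P$. The random vector $P(\{U_\Pi<x\})$ has mean $\int x\,dP$, and its $i$-th coordinate has variance at most $\max_{B\in\Pi}P_i(B)$. Hence $F(x)=f(\int x\,dP)$, and (2) is the usual diagonal formula

$$\varphi(S)=\int_0^1\frac{d}{ds}\Big|_{s=0}f\big(tP(\Omega)+sP(S)\big)\,dt.$$

**Example.** Theorem 4 cannot be obtained by approximation with measure games. Let $\ell$ be Lebesgue measure on $[0,1)$, let $T$ be the rotation by $1/2$, and let $\nu(A)=\ell(A\cap TA)$. This game is positive, continuous and convex.

Given finitely many finite measures $P=(P_1,\dots,P_d)$, discard a countable $T$-invariant set containing their atoms, and let $H$ be what remains of $[0,1/2)$. Lyapunov's theorem gives $E\subseteq H$ that halves $\ell$, $P$ and $P\circ T$ on $H$. The coalitions $E\cup TE$ and $E\cup T(H\setminus E)$ have the same $P$-measure, while their worths are $1/2$ and $0$. Thus $\sup_A|\nu(A)-f(P(A))|\ge1/4$ for every function $f$.

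We close the section with the infinite version of Shapley's description of the value as a center of gravity. A player $\omega$ is *null* if $\nu(A\cup\{\omega\})=\nu(A)$ for all $A$.

**Theorem 6** *Let $\nu$ be a bounded continuous convex game on a standard Borel space. Let $(\Pi_n)$ be a generating sequence, and let $\sigma_n$ be a uniformly random ordering of $\Pi_n$. Then*

$$\big\|\mathbb E\,D\nu(X_{\sigma_n})-\varphi\big\|\to0.$$

*If every player is null, then also*

$$\sup_{S\in\Sigma}\ \mathbb E\,\big|D\nu(X_{\sigma_n})(S)-\varphi(S)\big|\to0.$$

When every player is null, the value therefore belongs to the weak\* closure of the set of Gateaux derivatives itself, without taking convex hulls.

## 4 Positive Games

We now drop continuity and weak compactness, and ask what becomes of the values $\psi_\Pi$ for an arbitrary positive convex game. The obstruction to convergence is the presence of arbitrarily many disjoint coalitions, each with a substantial marginal contribution to $\Omega$. It is measured by

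$$J(S)=\lim_{k\to\infty}\ \sup\ \frac1k\sum_{j=1}^k\big[\nu(\Omega)-\nu(A_j^c)\big], \tag{7}$$

where the supremum is over disjoint, possibly empty, sets $A_1,\dots,A_k\subseteq S$.

**Lemma 7** *Let $\nu$ be a positive convex game. The limit (7) exists, and*

$$\nu_\infty(S)=J(\Omega)-J(S^c)$$

*is a positive convex game. Moreover, $\varphi(\Omega)+J(\Omega)=\nu(\Omega)$.*

A set function $m$ is a *cluster point* of $(\psi_\Pi)$ if, for every $\Pi_0$ and $\delta>0$, some $\Pi\succeq\Pi_0$ satisfies $|\psi_\Pi(S)-m(S)|<\delta$ for all $S\in\mathcal A(\Pi_0)$.

**Theorem 8** *Let $\nu$ be a positive convex game. The set of cluster points of $(\psi_\Pi)$ is*

$$\varphi+core(\nu_\infty).$$

*For every $S$,*

$$\liminf_\Pi\psi_\Pi(S)=\varphi(S)+\nu_\infty(S),\qquad\limsup_\Pi\psi_\Pi(S)=\varphi(S)+J(S).$$

The diagonal formula thus allocates the amount $\nu(\Omega)-J(\Omega)$ unambiguously. By choosing the partitions, the remaining amount $J(\Omega)$ can be divided according to any core allocation of $\nu_\infty$.

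**Example.** On $\mathbb N$, let $\nu(A)=1$ if $A$ is cofinite and $\nu(A)=0$ otherwise. This is the game used by Marinacci and Montrucchio (2002) to show that Gateaux derivatives need not exist. Here $J(S)$ is $1$ for infinite $S$ and $0$ for finite $S$. Hence $\nu_\infty=\nu$ and $\varphi=0$, and every element of the core is a cluster point of Shapley values.

Theorem 8 leads to exact conditions for existence.

**Theorem 9** *For a positive convex game $\nu$, the following are equivalent:*

*(i) $\nu$ has a weak asymptotic value;*

*(ii) $core(\nu)$ is weakly compact;*

*(iii) $J(\Omega)=0$.*

*If $(\Omega,\Sigma)$ is standard Borel, then $\nu$ has a countably additive asymptotic value if and only if it is continuous.*

## 5 Concluding Remarks

The first two remarks concern earlier work, and the third concerns the hypotheses.

**1.** Kannai (1966) and Aumann and Shapley (1974) established the existence of the asymptotic value on $pNA$. Fogelman and Quinzii (1980) allowed finitely many atoms. Neyman (1981, 1988) treated scalar measure games with singular or discontinuous $f$, including weighted majority games, and Neyman and Smorodinsky (2004) studied non-smooth vector measure games. Milchtaich (1998) studied values of differentiable functions of infinite-dimensional vector measures. Liu, Lee, Zhang and Tang (2026) prove convergence of sample Shapley values in such a differentiable setting. For market games, Hart (1977) showed that an asymptotic value must be a center of symmetry of the core.

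Theorem 4 requires neither a representation by measures nor differentiability, homogeneity or symmetry. It does not contain Neyman's theorems on majority games, which are not convex in general.

Infinite convex games were studied by Rosenmüller (1971) and Delbaen (1974). The work closest to ours in method is Montrucchio and Semeraro (2008). They use limits along refinements to differentiate the potential of a game, and they prove that the resulting operator is a value on two spaces, $pM_\infty$ and $POT_2$. Our results concern the convergence of the finite Shapley values themselves.

**2.** Several ingredients of the proofs are known. The finite diagonal formula is due to Owen (1972). The monotonicity of the gradient of the multilinear extension is a standard tool in submodular optimization (Calinescu, Chekuri, Pál and Vondrák, 2011). The inequality $F_{\Pi'}\le F_\Pi$ is an instance of the rearrangement inequality of Lorentz (1953). The regularity of functions monotone of order 2 is studied in Marinacci and Montrucchio (2005).

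Step 2 in the proof of Theorem 8 is a version of the theorem of Monderer, Samet and Shapley (1992) on weighted values and the core. We include a short proof by the random perturbation method of discrete choice theory (see Hofbauer and Sandholm, 2002).

**3.** Convexity cannot be weakened to exactness in Theorem 4. The minimum of three mutually singular non-atomic probability measures is positive, continuous and exact, and it has no asymptotic value (Aumann and Shapley, 1974, Section 19).

Positivity cannot be dropped from Theorem 9. On $[0,1]$, let $\nu(\varnothing)=\nu(\Omega)=0$ and $\nu(A)=-1$ otherwise. This game is convex, and all its quotients have Shapley value zero by symmetry. Its core contains all differences of two Dirac measures, so it is not weakly compact. We have not characterized the signed convex games in which such cancellation occurs.

## 6 Proofs

### 6.1 Proof of Lemma 2

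The core is bounded and weakly closed. A bounded subset of $ba(\Sigma)$ is relatively weakly compact if and only if it is uniformly strongly additive, and if and only if it is uniformly absolutely continuous with respect to a positive charge. For subsets of $ca(\Sigma)$, that charge can be taken countably additive. See Dunford and Schwartz (1958, IV.9.2 and IV.9.12) and Diestel and Uhl (1977, Section I.5). Since $\kappa\le M$, uniform absolute continuity is equivalent to (4). This gives the three equivalences.

Suppose that $\nu$ is continuous and that (ii) fails. Then there are $\delta>0$, disjoint sets $B_n$ and $m_n\in core(\nu)$ with $|m_n(B_n)|\ge\delta$. By Lemma 1 the core consists of measures, so $m\mapsto(m(B_n))_n$ is continuous from the core with its weak\* topology to $\ell^1$ with its weak topology. The image is weakly compact, hence norm compact by Schur's theorem. Its coordinates therefore tend to zero uniformly, a contradiction. ■

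### 6.2 Proof of Theorem 3

**(i)** It suffices to split one block $B$ into $B'$ and $B''$. Condition on the arrival times of the other blocks, put $W=\{U<x\}\setminus B$, and set

$$a(u,v)=\nu\big(W\cup(B'\cap\{x>u\})\cup(B''\cap\{x>v\})\big).$$

Convexity gives $a(u,v)+a(v,u)\le a(u,u)+a(v,v)$. Integration yields $\iint a(u,v)\,du\,dv\le\int a(u,u)\,du$, and hence $F_{\Pi'}(x)\le F_\Pi(x)$. Thus $F=\lim_\Pi F_\Pi$, and $|F|\le M$ by (3). Since $\{U<1_A\}=A$, we have $F(1_A)=\nu(A)$.

On the functions that are constant on the blocks of $\Pi$, $F_\Pi$ is a polynomial in their values $x_B$, and

$$\partial_BF_\Pi(x)=\mathbb E\big[\nu(W\cup B)-\nu(W)\big],\qquad W=\{U<x\}\setminus B. \tag{8}$$

By convexity, this derivative is nondecreasing in $x$. On these functions, therefore, $F_\Pi$ is monotone of order 2 and is convex along every nonnegative direction. Any finitely many simple functions are constant on the blocks of all sufficiently fine partitions, so both properties pass to $F$. In particular, $g_\Pi$ and $g$ are convex.

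**(ii)** Let $D_\Pi(t)$ be the charge on $\mathcal A(\Pi)$ with $D_\Pi(t)(B)=\partial_BF_\Pi(t)$. Note that $D_\Pi(t)(\Omega)=g_\Pi'(t)$. Let $h$ be constant on the blocks, with $\|h\|\le\varepsilon<\min(t,1-t)$. For $s\in[0,1]$, both $\partial_BF_\Pi(t+sh)$ and $\partial_BF_\Pi(t)$ lie between $\partial_BF_\Pi(t-\varepsilon)$ and $\partial_BF_\Pi(t+\varepsilon)$. Integrating in $s$ and summing over $B$, we obtain

$$\Big|F_\Pi(t+h)-g_\Pi(t)-\int h\,dD_\Pi(t)\Big|\le\varepsilon\big[g_\Pi'(t+\varepsilon)-g_\Pi'(t-\varepsilon)\big]. \tag{9}$$

The convex functions $g_\Pi$ converge pointwise to $g$. Comparing derivatives with difference quotients, we see that the upper limit over $\Pi$ of the bracket is at most

$$\rho(\varepsilon)=g'_+(t+\varepsilon)-g'_-(t-\varepsilon).$$

Assume that $g$ is differentiable at $t$, so that $\rho(\varepsilon)\to0$ as $\varepsilon\downarrow0$. With $h=\varepsilon1_S$, (9) gives

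$$\limsup_\Pi\Big|D_\Pi(t)(S)-\frac{F(t+\varepsilon1_S)-g(t)}{\varepsilon}\Big|\le\rho(\varepsilon).$$

Hence $D(t)(S)=\lim_\Pi D_\Pi(t)(S)$ exists. It is additive in $S$ and bounded by $2M/\varepsilon+\rho(\varepsilon)$. Passing to the limit in (9), we get, for every sufficiently small simple $h$,

$$\Big|F(t+h)-g(t)-\int h\,dD(t)\Big|\le\|h\|\,\rho(\|h\|).$$

So $D(t)$ is the Frechet derivative $DF(t)$. Convexity in the direction $1_S$ also gives

$$F(t+s1_S)\ge g(t)+sD(t)(S),\qquad -t\le s\le1-t. \tag{10}$$

**(iii)** The functions $t\mapsto D_\Pi(t)(S)$ are nondecreasing and converge to $D(t)(S)$ outside a countable set. Consequently, they converge in $L^1[a,b]$ whenever $0<a<b<1$. This holds for nets, because monotone functions are bounded above and below by their values on a finite grid of points of convergence.

Choose any $m_\sigma\in K_\sigma$. By (8), $D_\Pi(t)(B)=\mathbb E[m_U(B)\mid U_B=t]$. It follows that $\psi_\Pi=\int_0^1D_\Pi(t)\,dt$ and, for $S\in\mathcal A(\Pi)$,

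$$\int_a^b|D_\Pi(t)(S)|\,dt\le\mathbb E\,|m_U|(\{a<U<b\})\le\beta(b-a).$$

The last step uses the fact that $\{a<U<b\}$ has the same law as $\{U<b-a\}$. Pass to the limit over $\Pi$, and use monotone convergence at the endpoints. We obtain

$$\int_a^b|D(t)(S)|\,dt\le\beta(b-a)\le M,\qquad0\le a<b\le1. \tag{11}$$

Thus $\varphi$ is a bounded charge, and $\varphi(\Omega)=\int_0^1g'(t)\,dt=g(1-)-g(0+)$. ■

### 6.3 Proof of Theorem 4

**Step 1.** *We have $\lim_\Pi\Delta_\Pi=0$, $\beta(0+)=0$ and $\varphi(\Omega)=\nu(\Omega)$.*

The $g_\Pi$ are convex and bounded by $M$, so they are equi-Lipschitz on compact subintervals of $(0,1)$. They therefore converge to $g$ uniformly on those subintervals, and $\Delta_\Pi\to0$.

For the charge $\lambda$ of Lemma 2, we have $\mathbb E\,\lambda(\{U<\varepsilon\})=\varepsilon$. Thus (4) gives $\beta(\varepsilon)\le\delta+L\varepsilon$, and so $\beta(0+)=0$. By (3), both $|g(\varepsilon)|$ and $|\nu(\Omega)-g(1-\varepsilon)|$ are at most $\beta(\varepsilon)$. Theorem 3(iii) now gives $\varphi(\Omega)=\nu(\Omega)$.

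**Step 2.** *Inequality (6) holds.*

Let $m=\mathbb E\,m_U\in C_\Pi$. Fix any $S\in\Sigma$, which need not belong to $\mathcal A(\Pi)$. Almost surely, $m_U$ agrees with $\nu$ on every $\{U<t\}$, and it dominates $\nu$ everywhere. Hence, for $0<t<1-\varepsilon$,

$$m_U\big(S\cap\{t\le U<t+\varepsilon\}\big)\ge\nu(\{U<t+\varepsilon1_S\})-\nu(\{U<t\}).$$

Integrate in $t$ and divide by $\varepsilon$. The left side becomes

$$\sum_B\theta(U_B)\,m_U(S\cap B),\qquad\theta(u)=\min\Big\{1,\frac u\varepsilon,\frac{1-u}\varepsilon\Big\}.$$

The right side becomes

$$Y=\frac1\varepsilon\int_0^{1-\varepsilon}\big[\nu(\{U<t+\varepsilon1_S\})-\nu(\{U<t\})\big]\,dt.$$

Since $0\le\theta\le1$ and $\theta=1$ on $[\varepsilon,1-\varepsilon]$,

$$m_U(S)\ge Y-\kappa(\{U<\varepsilon\})-\kappa(\{U>1-\varepsilon\}). \tag{12}$$

Using $F_\Pi\ge F$, then (10), and then (11), we find

$$\begin{aligned}
\mathbb EY&=\frac1\varepsilon\int_0^{1-\varepsilon}\big[F_\Pi(t+\varepsilon1_S)-g_\Pi(t)\big]\,dt\\
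&\ge\frac1\varepsilon\int_0^{1-\varepsilon}\big[F(t+\varepsilon1_S)-g(t)\big]\,dt-\frac{\Delta_\Pi}\varepsilon\\
&\ge\varphi(S)-\beta(\varepsilon)-\frac{\Delta_\Pi}\varepsilon.
\end{aligned} \tag{13}$$

Taking expectations in (12) gives

$$\varphi(S)-m(S)\le\Delta_\Pi/\varepsilon+3\beta(\varepsilon).$$

The charge $\varphi-m$ has total mass zero, so its norm is $2\sup_S(\varphi-m)(S)$. This proves (6). Taking the limit first over $\Pi$ and then as $\varepsilon\downarrow0$ proves the convergence. Since the core is closed, it contains $\varphi$.

**Step 3.** *If $\nu$ is continuous, then $\Delta_{\Pi_n}\to0$ along every generating sequence.*

By Lemma 2, (4) holds with a countably additive $\lambda$. The algebra $\bigcup_n\mathcal A(\Pi_n)$ generates $\Sigma$, so it is dense for the pseudometric $\lambda(A\triangle A')$.

Fix $\Pi=\{B_1,\dots,B_k\}$ and $\delta>0$. By density and (4), for some $n$ there are sets $B_1',\dots,B_k'\in\mathcal A(\Pi_n)$, possibly empty, that partition $\Omega$ and satisfy

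$$\kappa\Big(\bigcup_i(B_i\triangle B_i')\Big)\le\delta.$$

Call this partition $\Pi'$. Giving $B_i$ and $B_i'$ the same arrival time and using (3), we get $g_{\Pi'}\le g_\Pi+\delta$. By Theorem 3(i), $\Delta_{\Pi_l}\le\Delta_{\Pi'}\le\Delta_\Pi+\delta$ for all $l\ge n$. Since $\Pi$ and $\delta$ are arbitrary, Step 1 proves the claim.

Now (6) gives convergence along the sequence. By Lemma 2 this applies to every bounded continuous convex game, and $\varphi\in core(\nu)\subseteq ca(\Sigma)$ by Lemma 1. ■

### 6.4 Proof of Corollary 5

For linear combinations, the statement follows from Theorem 4 and the linearity of the Shapley value. For any $v\in bv(\Sigma)$, every marginal vector of a quotient of $v$ has variation norm at most $\|v\|$. The same is then true of the Shapley values of the quotients, and of the asymptotic value when it exists.

Suppose that $v_j\to v$ in $bv(\Sigma)$, where the $v_j$ are linear combinations of bounded continuous convex games. Their asymptotic values $\varphi_j$ form a Cauchy sequence in $ba(\Sigma)$, with some limit $\psi$. For the Shapley values $\psi_{\Pi_n}$ of $v$ along a generating sequence,

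$$\limsup_n\max_{S\in\mathcal A(\Pi_n)}|\psi_{\Pi_n}(S)-\psi(S)|\le\|v-v_j\|+\|\varphi_j-\psi\|.$$

The right side tends to zero as $j\to\infty$. ■

### 6.5 Proof of Theorem 6

Take $m_\sigma=D\nu(X_\sigma)\in K_\sigma$. The first assertion follows at once from Theorem 4.

Suppose that every player is null. Every $m$ in the core then vanishes on singletons, because $\nu(\{\omega\})\le m(\{\omega\})\le\nu(\Omega)-\nu(\Omega\setminus\{\omega\})$. Being countably additive, it vanishes on countable sets. We may therefore remove the atoms of the measure $\lambda$ in (4), and assume that $\lambda$ is non-atomic with mass at most one.

We have $\max_{B\in\Pi_n}\lambda(B)\to0$. Otherwise König's lemma gives a decreasing sequence of blocks $B_n\in\Pi_n$ whose intersection has positive measure. No set in $\Sigma$ splits this intersection, so it is a singleton, which is impossible.

Put

$$s_\Pi=\sup_{x\in\mathcal I}\mathbb E\,\big|\nu(\{U_\Pi<x\})-F_\Pi(x)\big|.$$

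Given $\delta$ and $L$ as in (4), define

$$\tilde\nu(A)=\inf_{A'}\big[\nu(A')+L\lambda(A\triangle A')\big].$$

By (3), $\nu-\delta\le\tilde\nu\le\nu$. Changing the single variable $U_B$ changes $\tilde\nu(\{U<x\})$ by at most $L\lambda(B)$. By the Efron–Stein inequality, its variance is at most $L^2\sum_B\lambda(B)^2$. Hence

$$s_\Pi\le2\delta+L\max_{B\in\Pi}\lambda(B)^{1/2},$$

and $s_{\Pi_n}\to0$.

The variable $Y$ in (12) satisfies $\mathbb E|Y-\mathbb EY|\le2s_\Pi/\varepsilon$. So (12) and (13) yield

$$\mathbb E\big(\varphi(S)-m_U(S)\big)^+\le\frac{\Delta_\Pi+2s_\Pi}\varepsilon+3\beta(\varepsilon).$$

The same inequality for $S^c$ bounds the negative part. The bound does not depend on $S$. Take $\Pi=\Pi_n$, let $n\to\infty$, and then let $\varepsilon\downarrow0$. ■

### 6.6 Proof of Lemma 7

Recall that now $\kappa(A)=\nu(\Omega)-\nu(A^c)$. Since $1-U$ has the same law as $U$,

$$R_\Pi(x):=\mathbb E\,\kappa(\{U_\Pi<x\})=\nu(\Omega)-F_\Pi(1-x).$$

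Thus $R_\Pi(x)$ increases under refinement to $R(x):=\nu(\Omega)-F(1-x)$. The function $R$ is nondecreasing, and $R(t)=\beta(t)$. We claim that

$$J(S)=\lim_{t\downarrow0}R(t1_S). \tag{14}$$

Let $a_k$ be the supremum in (7). The $k$ random sets $S\cap\{(j-1)/k\le U<j/k\}$ are disjoint and have the same law. Hence $R_\Pi(1_S/k)\le a_k$ for every $\Pi$, and so $R(1_S/k)\le a_k$.

Conversely, take disjoint $A_1,\dots,A_k\subseteq S$. Give independent arrival times to these sets and to the complement of their union. Retaining only the first $A_j$ to arrive, we obtain

$$R(t1_S)\ge\big(1-(1-t)^k\big)\frac1k\sum_j\kappa(A_j).$$

Thus $\limsup_ka_k\le R(t1_S)$ for every $t>0$. The two bounds prove that the limit (7) exists and that (14) holds.

Each function $S\mapsto R_\Pi(t1_S)=\mathbb E\,\kappa(S\cap\{U<t\})$ is monotone and submodular, and vanishes at $\varnothing$. These properties pass to $J$, so $\nu_\infty$ is a positive convex game.

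Finally, $0\le g(t)\le t\nu(\Omega)$ and $g(1-t)=\nu(\Omega)-R(t)$. By Theorem 3(iii), $\varphi(\Omega)=\nu(\Omega)-J(\Omega)$. ■

### 6.7 Proof of Theorem 8

Note that

$$core(\nu_\infty)=\{p\in ba(\Sigma):p\le J,\ p(\Omega)=J(\Omega)\}.$$

By Lemma 1, the lower and upper envelopes of this set are $\nu_\infty$ and $J$. Note also that $D_\Pi(t)$ and $D(t)$ are nonnegative, because $\nu$ is monotone.

**Step 1.** *Every cluster point belongs to $\varphi+core(\nu_\infty)$.*

Let $\mu_U$ be the marginal vector of $\kappa$ on $\mathcal A(\Pi)$ in the order of arrival. It is the marginal vector of $\nu$ in the reverse order, so $0\le\mu_U\le\kappa$. Since

$$\mathbb E[\mu_U(B)\mid U_B=t]=\partial_BR_\Pi(t)=D_\Pi(1-t)(B),$$

we have, for $\tau\in(0,1)$ and $S\in\mathcal A(\Pi)$,

$$\psi_\Pi(S)=\int_0^{1-\tau}D_\Pi(t)(S)\,dt+H^\tau_\Pi(S),\qquad H^\tau_\Pi(S):=\mathbb E\,\mu_U(S\cap\{U<\tau\}). \tag{15}$$

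The integral converges over $\Pi$ to $\varphi^\tau(S):=\int_0^{1-\tau}D(t)(S)\,dt$. Indeed, the integrands converge in $L^1[a,1-\tau]$ for each small $a>0$, and the part over $[0,a]$ lies between $0$ and $g_\Pi(a)\le a\nu(\Omega)$. Moreover,

$$0\le\varphi(S)-\varphi^\tau(S)\le R(\tau)-J(\Omega),\qquad H^\tau_\Pi(S)\le R(\tau1_S). \tag{16}$$

Taking the upper limit over $\Pi$ in (15) and letting $\tau\downarrow0$, we get

$$\limsup_\Pi\psi_\Pi(S)\le\varphi(S)+J(S). \tag{17}$$

A cluster point is a positive charge of total mass $\nu(\Omega)=\varphi(\Omega)+J(\Omega)$. By (17), it lies in $\varphi+core(\nu_\infty)$.

For the converse, fix $p\in core(\nu_\infty)$, a partition $\Pi_0$ and $\delta>0$. Choose $\tau$ with $R(\tau)<J(\Omega)+\delta$. By (15) and (16), there is a partition $\Pi_1=\{S_1,\dots,S_n\}\succeq\Pi_0$ such that

$$|\psi_\Pi(S)-\varphi(S)-H_\Pi^\tau(S)|<2\delta\quad\text{for all }\Pi\succeq\Pi_1\text{ and }S\in\mathcal A(\Pi_0). \tag{18}$$

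We shall split the sets $S_i$ into suitable numbers of pieces, so that $H_\Pi^\tau(S_i)$ is close to $p_i:=p(S_i)$.

**Step 2.** *Choice of the proportions.*

Given a strictly positive probability vector $r\in\mathbb R^n$, draw indices $i_1,i_2,\dots$ independently with law $r$. Put

$$q_i^N(r)=\mathbb E\sum_{l=1}^N1_{\{i_l=i\}}\big[J(S_{i_1}\cup\dots\cup S_{i_l})-J(S_{i_1}\cup\dots\cup S_{i_{l-1}})\big].$$

As $N\to\infty$, the vector $q^N(r)$ tends to the expected marginal vector $q(r)$ of $J$ in the order of first appearance. We claim that $r$ and $N$ can be chosen so that

$$\sum_i|q_i^N(r)-p_i|<\delta. \tag{19}$$

Let $Q\subseteq\mathbb R^n$ be the core of the restriction of $\nu_\infty$ to $\mathcal A(\Pi_1)$, and let $h(y)=\max_{q\in Q}q\cdot y$. If $y$ has distinct coordinates, the unique maximizer is the marginal vector of $J$ in decreasing order of those coordinates. This vector is therefore $\nabla h(y)$.

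Let $G_i=-\log E_i$, where the $E_i$ are independent standard exponential variables, and put $\Psi(y)=\mathbb E\,h(y+G)$. The decreasing order of the $y_i+G_i$ is the increasing order of the $E_ie^{-y_i}$. It has the law of the order of first appearance when $r_i$ is proportional to $e^{y_i}$. Since $h$ is Lipschitz, dominated convergence shows that $\Psi$ is differentiable, with $\nabla\Psi(y)=q(r)$.

As $(p_i)\in Q$, the function $\Psi(y)-\sum_ip_iy_i$ is bounded below by $\sum_ip_i\,\mathbb EG_i$. For each $a>0$, its sum with $a\sqrt{1+|y|^2}$ therefore attains a minimum. At a minimizer, the Euclidean distance from $q(r)$ to $(p_i)$ is at most $a$. Taking $a$ small and then $N$ large proves (19). Fix such $r$ and $N$.

**Step 3.** *Choice of the pieces.*

For large $k$, put $k_i=\lceil kr_i\rceil\ge N$. A *splitting* divides each $S_i$ into $k_i$ labelled pieces, possibly empty. We give arrival times to the empty pieces too, which does not affect any marginal contribution.

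Consider the finitely many vectors $c\in\mathbb Z_+^n$ with $\sum_ic_i\le N$, and put $S_c=\bigcup_{c_i>0}S_i$. Given a splitting, choose $c_i$ distinct pieces of $S_i$ uniformly at random, independently for each $i$. Let $V(c)$ be the expected value of $\kappa$ on the union of the chosen pieces. We claim that there are splittings for which

$$\max_c|V(c)-J(S_c)|\to0\quad\text{as }k\to\infty. \tag{20}$$

For an upper bound, choose the first $c_i$ pieces of each $S_i$ to arrive. For fixed $t>0$, they all arrive before $t$ with a probability that tends to one and does not depend on the splitting. Hence $V(c)\le R(t1_{S_c})+o(1)$. By (14),

$$V(c)\le J(S_c)+o(1)\quad\text{uniformly over all splittings.} \tag{21}$$

For a lower bound, let $x_c=\sum_i(c_i/k_i)1_{S_i}$. By (14) and monotonicity, $R(x_c)\ge J(S_c)$. Choose $\Pi'\succeq\Pi_1$, depending on $k$, such that $R_{\Pi'}(x_c)\ge J(S_c)-1/k$ for all $c$.

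Form a random splitting by assigning each block of $\Pi'$ inside $S_i$, independently and uniformly, to one of the $k_i$ labels. For any fixed choice of $c_i$ labels for each $i$, the blocks receive a chosen label independently, with probability $c_i/k_i$ inside $S_i$. Averaging over the splitting therefore gives

$$\mathbb E\,V(c)=R_{\Pi'}(x_c)\ge J(S_c)-1/k.$$

Together with (21), this yields $\mathbb E\sum_c|V(c)-J(S_c)|\to0$, which proves (20). Let $\Pi^k\succeq\Pi_1$ consist of the nonempty pieces of a splitting chosen as in (20).

**Step 4.** *Conclusion.*

Let $i_l$ be the index of the set $S_i$ from which the $l$-th arriving piece comes, and let $c^l$ be the vector of counts after $l$ arrivals. Given these indices, the pieces of each $S_i$ arrive in uniformly random order, independently over $i$. The expected contribution to $\kappa$ of the pieces of $S_i$ among the first $N$ arrivals is therefore

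$$\mathbb E\sum_{l=1}^N1_{\{i_l=i\}}\big[V(c^l)-V(c^{l-1})\big].$$

As $k\to\infty$, the law of $(i_1,\dots,i_N)$ tends to that of $N$ independent draws from $r$. By (20), the displayed quantity tends to $q_i^N(r)$.

The first $N$ arrivals precede $\tau$ with probability tending to one. All contributions are nonnegative, and their sum is $M$. Hence

$$\liminf_kH^\tau_{\Pi^k}(S_i)\ge q_i^N(r).$$

On the other hand, (16) gives $\sum_iH^\tau_{\Pi^k}(S_i)\le R(\tau)<\sum_ip_i+\delta$. Using $|z|=z+2(-z)^+$ and (19), we obtain

$$\limsup_k\sum_i\big|H^\tau_{\Pi^k}(S_i)-p_i\big|\le3\delta.$$

By (18), for large $k$ we have $|\psi_{\Pi^k}(S)-\varphi(S)-p(S)|<6\delta$ for all $S\in\mathcal A(\Pi_0)$. Thus $\varphi+p$ is a cluster point.

Choosing $p$ with $p(S)=J(S)$ shows that (17) is an equality. The formula for the lower limit follows by taking complements. ■

### 6.8 Proof of Theorem 9

If (ii) holds, Theorem 4 gives (i), and it gives (iii) because $J(\Omega)=\beta(0+)$.

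If (ii) fails, Lemma 2 provides $\delta>0$ and disjoint sets $A_n$ with $\kappa(A_n)\ge\delta$. Divide the indices into infinitely many infinite classes, and let $S_j$ be the union of the $A_n$ in the $j$-th class. The $S_j$ are disjoint, and $J(S_j)\ge\delta$ by (7). So (iii) fails. Moreover, $J$ is bounded and therefore cannot be additive. Since $J$ is the upper envelope of $core(\nu_\infty)$, that core has more than one element. By Theorem 8, (i) fails.

Now let $(\Omega,\Sigma)$ be standard Borel. If $\nu$ is continuous, Theorem 4 gives a countably additive asymptotic value.

Conversely, suppose that $\nu$ has a countably additive asymptotic value $\psi$. Then $\psi$ is also a weak asymptotic value. Otherwise there would be $S$ and $\delta>0$ such that every partition has a refinement $\Pi$ with $S\in\mathcal A(\Pi)$ and $|\psi_\Pi(S)-\psi(S)|\ge\delta$. Adjoining countably many generators of $\Sigma$ one at a time, and passing to such a refinement after each, would produce a generating sequence along which convergence fails.

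By the first part and Theorem 4, it follows that $\psi=\varphi$ and $\beta(0+)=0$. For almost every $t\in(1-\varepsilon,1)$, inequality (10) with $s=-t$ gives

$$D(t)(S)\ge tD(t)(S)\ge g(t)-F(t1_{S^c})\ge\nu(\Omega)-\beta(\varepsilon)-\nu(S^c)=\kappa(S)-\beta(\varepsilon).$$

Integrating over this interval, and recalling that $D(t)\ge0$, we obtain

$$\kappa(S)\le\frac{\varphi(S)}\varepsilon+\beta(\varepsilon).$$

If $A_n\downarrow\varnothing$, then $\varphi(A_n)\to0$, and hence $\kappa(A_n)\to0$. By (3), $\nu$ is continuous. ■
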